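# Sharp time horizons in the large-sample theory of infinitesimal gradient boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dombry and Duchamps (2024b) proved that infinitesimal gradient boosting converges almost surely to a population flow on every fixed time interval, and asked how fast the interval may grow with the sample size $n$. We answer this question for least squares regression with sub-Gaussian noise and a covariate density bounded above and below. For every bounded regression function, convergence holds up to a time polynomial in $n$. Under a first-order smoothness condition we find the exact exponent, through upper and lower bounds that match up to logarithms. It equals $1$ in supremum norm and $\min\{2/3,\ q/(3q-2),\ 1/q\}$ in the norm $\mathbb W^q$ of the original theorem. It does not depend on the dimension, the depth of the trees or the softmax parameters.

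**Keywords:** gradient boosting, law of large numbers, early stopping, softmax gradient tree.

**MSC 2020 subject classifications:** primary 62G05; secondary 60F15, 62G20.

## 1 Introduction

Gradient boosting (Friedman, 2001) builds a predictor by adding many small regression trees, each fitted to the residuals left by the previous ones. The number of trees acts as a regularization parameter, and consistency theorems let it diverge with the sample size (Zhang and Yu, 2005; Bartlett and Traskin, 2007). Such theorems control the risk of the output. They do not say whether the algorithm stays near the path that it would follow with infinite data.

This question has a natural formulation for infinitesimal gradient boosting (Dombry and Duchamps, 2024a), the differential equation obtained when the learning rate vanishes. The main theorem of Dombry and Duchamps (2024b) is a strong law of large numbers for its solution, in function spaces $\mathbb W^q$ whose norms dominate the supremum norm. Dombry and Duchamps (2026) have since proved a functional central limit theorem. Both results concern bounded time intervals. Remark 2.19 of Dombry and Duchamps (2024b), made in the setting of regression, notes that convergence must persist on $[0,t_n]$ for some $t_n\to\infty$, and leaves the growth rate of $t_n$ open.

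We determine this growth rate for the squared loss. The flow is nonlinear, because the splits depend on the residuals, and the usual Grönwall argument loses a factor $e^{Ct}$. It therefore cannot go beyond times of order $\log n$. We show that the nonlinear part has a Lipschitz constant bounded by the rate at which the loss decreases, which is integrable in time. This gives polynomial horizons without any smoothness (Theorem 2.4). For smooth regression functions, we then find the size of the error up to logarithms (Theorem 2.5), and hence the critical horizon (Corollary 2.6).

Several of our tools have precedents. The spectral treatment of the linear part is classical for $L^2$-boosting and kernel gradient descent (Bühlmann and Yu, 2003; Yao, Rosasco and Caponnetto, 2007). Cheng, Chen and Lin (2026) give supremum norm bounds for a fixed kernel, and Li and Giessing (2026) give a time-uniform analysis of parametric flows. The kernel view of softmax trees is due to Dagdoug, Dombry and Duchamps (2025), and concentration uniformly over leaves appears in Wager and Walther (2015). The idea that a decaying loss can make a Grönwall exponent integrable was used for wide neural networks by Chen et al. (2020) and Glasgow and Bruna (2026). Here it requires no assumption on the decay.

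Section 2 presents the model and the results. Section 3 collects auxiliary estimates, which are proved in Appendix A. Section 4 proves the main results.

## 2 Setting and main results

### 2.1 Setting and notation

The model is that of Dombry and Duchamps (2024b), with loss $\frac12(y-z)^2$.

**Regression framework.** Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$, with law $\mathrm P$ and empirical measure $\mathrm P_n$. Write $Y=F^*(X)+\varepsilon$ with $\mathbb E[\varepsilon\mid X]=0$. The norm of $L^2(\mathrm P)$ is $\|\cdot\|_2$. The norm and inner product of $L^2(\mathrm P_n)$ are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$.

A *box* $A\subset[0,1]^p$ is a product of intervals of positive length. Its volume is $|A|$, and $\mu(A)$ means $\mu(x\in A)$. Ratios with a zero denominator are set to zero. A *box statistic* is a map
$$b(A)=\mu[f\mathbf 1_A]/\sqrt{\mu(A)},\tag{2.1}$$
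where $\mu$ is a probability measure and $f\in L^2(\mu)$. By Cauchy–Schwarz,
$$\|b\|_\infty\le\|f\|_{L^2(\mu)},\qquad b(A)^2\le b(A_0)^2+b(A_1)^2\quad\text{if }A=A_0\sqcup A_1.\tag{2.2}$$

**Softmax gradient trees.** Fix a depth $d\ge1$, a number of proposals $K\ge1$ and $\beta\in[0,\infty)$. A splitting scheme $\xi=(j_v,u_v)$ is indexed by the binary words $v$ of length less than $d$. It defines boxes recursively from $A_\varnothing=[0,1]^p$. If the $j_v$-th side of $A_v$ has endpoints $l<r$, then $A_{v0}$ is the part of $A_v$ where $x_{j_v}<l+u_v(r-l)$, and $A_{v1}$ is the rest. Under the law $Q_0$, the pairs $(j_v,u_v)$ are independent and uniform on $\{1,\dots,p\}\times(0,1)$.

Let $\nu$ be the product of $Q_0$ and the counting measure on $\{0,1\}^d$. In integrals against $\nu$, the letter $A$ denotes the leaf $A_v(\xi)$.

Given a box statistic $b$, the score of a split is $\Delta(j,u;A)=b(A_0)^2+b(A_1)^2$. Softmax selection among $K$ proposals yields a scheme whose density with respect to $Q_0$ is
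$$w[b](\xi^1)=\int\prod_v\frac{Ke^{\beta\Delta_v^1}}{\sum_{k=1}^Ke^{\beta\Delta_v^k}}\,Q_0(d\xi^2)\cdots Q_0(d\xi^K),\qquad \Delta_v^k=\Delta(j_v^k,u_v^k;A_v(\xi^1)).\tag{2.3}$$

**Infinitesimal gradient boosting.** With $b$ given by (2.1) for $f=y-F(x)$, the boosting operator is
$$\mathcal T_\mu(F)=\int w[b]\,\frac{b(A)}{\sqrt{\mu(A)}}\,\mathbf 1_A\,d\nu .$$
The sample flow $\hat F^n_t$ and the population flow $\hat F_t$ solve $\dot F_t=\mathcal T_\mu(F_t)$, $F_0=\mu[y]$, for $\mu=\mathrm P_n$ and $\mu=\mathrm P$ respectively. Under Assumption 2.1 below, both exist for all $t\ge0$ (Dombry and Duchamps, 2024b, Section 2.1 and Lemma 2.12).

**Function spaces.** Let $\mathbb B$ be the space of bounded measurable functions with the supremum norm. Let $\mathrm{cor}(A)$ be the set of vertices of $A$ that lie in $[0,1)^p$. Let $\pi_0$ be the probability measure proportional to $\int\sum_{z\in\mathrm{cor}(A)}\delta_z\,d\nu$. The space $\mathbb W^q$ consists of the functions
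$$F(x)=\int_{[0,x]}f_F\,d\pi_0\quad\text{with}\quad\|F\|_{\mathbb W^q}=\|f_F\|_{L^q(\pi_0)}<\infty .$$
These norms increase with $q$ and dominate $\|\cdot\|_\infty$. For $\mathbb V=\mathbb B$ or $\mathbb V=\mathbb W^q$, put
$$\mathrm{err}_n^{\mathbb V}(t)=\sup_{s\le t}\|\hat F_s^n-\hat F_s\|_{\mathbb V}.$$
Under Assumption 2.1, Theorem 2.13 of Dombry and Duchamps (2024b) says that $\mathrm{err}_n^{\mathbb W^q}(t)\to0$ almost surely, for fixed $t$ and $q<\infty$.

**Constants.** Throughout, $n\ge3$. The positive constants $c,C$ may change from line to line. They may depend on $\mathrm P,d,K,\beta,q$, but not on $n$, on time or on a box. We write $a\preceq b$ for $a\le C(\log n)^Cb$.

### 2.2 Assumptions

The first assumption is in force everywhere.

**Assumption 2.1.** *The covariate $X$ has a density $f_X$ on $[0,1]^p$ that is bounded away from $0$ and $\infty$. The function $F^*$ is bounded. For some $\sigma>0$, we have $\mathbb E[e^{\lambda\varepsilon}\mid X]\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.*

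The sharp bounds require $F^*$ to have square integrable mixed first derivatives, and no interaction of order higher than $d$.

**Assumption 2.2.** *There are $f_J\in L^2([0,1]^J)$, with $f_\varnothing$ a constant, such that*
$$F^*(x)=\sum_{J\subset\{1,\dots,p\},\ |J|\le d}\ \int_{[0,x_J]}f_J(z)\,dz .$$

This covers every finite sum of $C^d$ functions of at most $d$ variables each. When $d\ge p$, it covers every $C^p$ function. The last assumption is used only for the lower bounds.

**Assumption 2.3.** *For some $\sigma_0>0$, we have $\mathbb E[\varepsilon^2\mid X]\ge\sigma_0^2$.*

### 2.3 Convergence on growing time intervals

**Theorem 2.4.** *Let $2\le q<\infty$. With probability at least $1-Cn^{-2}$, for all $t\in[1,n]$,*
$$\mathrm{err}_n^{\mathbb B}(t)\preceq t\,n^{-1/2},\qquad \mathrm{err}_n^{\mathbb W^q}(t)\preceq t^{3/2}n^{-1/q}.$$

By the Borel–Cantelli lemma, the strong law therefore holds on $[0,n^\alpha]$ for every bounded $F^*$. One may take any $\alpha<1/2$ in $\mathbb B$, and any $\alpha<2/(3\max\{q,2\})$ in $\mathbb W^q$, $1\le q<\infty$.

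### 2.4 Sharp rates and critical horizons

Define a rate $\varrho_n(t)$ and an exponent $\theta$, both depending on $\mathbb V$, by the following table. In each case $\varrho_n(n^\theta)=1$.

| Space $\mathbb V$ | Rate $\varrho_n(t)$ | Exponent $\theta$ |
|---|---|---|
| $\mathbb B$ | $t^{1/2}n^{-1/2}$ | $1$ |
| $\mathbb W^q$, $1\le q\le4/3$ | $t^{3/4}n^{-1/2}$ | $2/3$ |
| $\mathbb W^q$, $4/3\le q\le2$ | $t^{3/2-1/q}n^{-1/2}$ | $q/(3q-2)$ |
| $\mathbb W^q$, $2\le q<\infty$ | $t\,n^{-1/q}$ | $1/q$ |

**Theorem 2.5.** *Suppose that Assumption 2.2 holds, and let $\mathbb V$ be one of these spaces.*

*(i) With probability at least $1-Cn^{-2}$, we have $\mathrm{err}_n^{\mathbb V}(t)\preceq\varrho_n(t)$ for all $t\in[1,n]$.*

*(ii) If Assumption 2.3 also holds, then for $n\ge C$ and $(\log n)^C\le t\le n$,*
$$\mathbb P\Big(\mathrm{err}_n^{\mathbb V}(t)\ge c\min\{1,(\log n)^{-C}\varrho_n(t)\}\Big)\ge c .$$
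*For $\mathbb V=\mathbb B$, the factor $(\log n)^{-C}$ can be omitted.*

**Corollary 2.6.** *Under Assumptions 2.2 and 2.3, there is a constant $C$ with the following properties.*

*(i) If $t_n\le n^\theta(\log n)^{-C}$, then $\mathrm{err}_n^{\mathbb V}(t_n)\to0$ almost surely.*

*(ii) If $t_n\ge n^\theta(\log n)^{C}$, then $\mathrm{err}_n^{\mathbb V}(t_n)$ does not tend to $0$, even in probability. For $\mathbb V=\mathbb B$, the condition $t_n\ge n$ suffices.*

The proof of the lower bounds identifies a separate cause for each regime of $\mathbb W^q$. For $q\le4/3$ it is oscillation at scale $t^{-1/2}$ throughout the cube. For $4/3\le q\le2$ it is a boundary layer of width $1/t$. For $q>2$ it is the leaves that contain only a few observations.

**Remark 2.7.** We have not optimized the logarithms, and we do not know whether Theorem 2.5 holds without Assumption 2.2. Classification losses are not covered, since the proof uses the linearity of the leaf values in $F$.

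## 3 Preliminaries

The lemmas of this section are proved in Appendix A.

### 3.1 Completely random leaves and norm estimates

Parts (ii) and (iii) of the first lemma are essentially Lemma A.1, Proposition 3.3 and Lemma 3.2 of Dombry and Duchamps (2024b).

**Lemma 3.1.** *Let $\delta\in(0,1]$, $q\in[1,\infty]$ and $\Upsilon(\delta)=\delta\log^{d-1}(e/\delta)$.*

*(i) We have $\nu(|A|\le\delta)\le C\Upsilon(\delta)$ and $\int(|A|\vee\delta)^{-1}d\nu\le C\log^d(e/\delta)$.*

*(ii) Let $I\subset(0,1]$ be an interval of length $\delta$. The $Q_0$-probability that coordinate $j$ is cut in $I$ is at most $C\Upsilon(\delta)$, and so is $\pi_0(z_j\in I)$. If $\|x-x'\|_\infty\le\delta$, then $|F(x)-F(x')|\le C\Upsilon(\delta)^{1-1/q}\|F\|_{\mathbb W^q}$.*

*(iii) We have $\|\int\phi\,\mathbf 1_A\,d\nu\|_{\mathbb W^q}\le C\|\phi\|_{L^q(\nu)}$.*

For $q<2$ we need a finer bound that takes the position of a leaf into account. If the sides of $A$ have endpoints $l_j<r_j$, set
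$$\omega(A)=\prod_{j=1}^p\min(r_j,1-l_j)\ \ge|A| .$$

**Lemma 3.2.** *Let $1<q<\infty$. If $|\phi|\le\omega(A)^{1-1/q}|A|^{-1}\mathbf 1_{\{|A|\ge1/n\}}$, then $\|\int\phi\,\mathbf 1_A\,d\nu\|_{\mathbb W^q}\preceq1$.*

Next fix $J$ with $|J|\le d$. For each $j\in J$, choose one of the constraints $x_j<z_j$ and $x_j\ge z_j$. Let $O(z)$, $z\in[0,1]^J$, be the resulting orthant of the cube.

**Lemma 3.3.** *Let $F=\int\alpha(z)\mathbf 1_{O(z)}\,dz$ with $\alpha\in L^2([0,1]^J)$. For $\mu,f,b$ as in (2.1),*
$$\mu[Ff]^2\le p^d\,\|b\|_{L^2(\nu)}^2\int\alpha(z)^2\mu(O(z))\,dz .$$

### 3.2 Softmax weights and dissipation

For a box statistic $b$, define
$$\mathcal E[b]=\|b\|^2_{L^2(\nu)},\qquad\psi[b]=(w[b]-1)\,b .$$
The term $\psi[b]$ carries all the nonlinearity of the boosting operator.

**Lemma 3.4.** *Let $b,b'$ be box statistics bounded by $M$, possibly built from different measures. Then $e^{-CM^2}\le w[b]\le C$ and, for $k\in\{1,2,\infty\}$,*
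$$\|\psi[b]-\psi[b']\|_{L^k(\nu)}\le CM^{2-2/k}\big(\mathcal E[b]+\mathcal E[b']\big)^{1/k}\|b-b'\|_\infty .$$

Let $h_t=F^*-\hat F_t$. Let $b_t$ and $b_t^n$ be the box statistics of $(\mathrm P,y-\hat F_t)$ and $(\mathrm P_n,y-\hat F^n_t)$. Write $w_t=w[b_t]$, $\mathcal E_t=\mathcal E[b_t]$ and $\mathcal E^n_t=\mathcal E[b^n_t]$. The flow equation gives
$$\frac d{dt}\|h_t\|_2^2=-2\int w_tb_t^2\,d\nu .$$
Hence $\|h_t\|_2$ is nonincreasing. By (2.2) and Lemma 3.4 we get $w_t\ge c$, and so
$$\|b_t\|_\infty\le\|h_t\|_2\le C,\qquad\int_t^\infty\mathcal E_s\,ds\le C\|h_t\|_2^2 .\tag{3.1}$$
The same argument applies to the training error. Whenever $\mathrm P_n[y^2]\le C$, it gives
$$\|b_t^n\|_\infty\le C,\qquad\int_0^\infty\mathcal E_s^n\,ds\le C.\tag{3.2}$$

Smoothness enters only through the nondecreasing function
$$\Lambda_t=1+\sup_{s\le t}\sqrt{1+s}\,\|h_s\|_2\ \le C\sqrt{1+t}.$$

**Lemma 3.5.** *For $t\le n$, we have $\|h_t\|_\infty\preceq\Lambda_t$. Under Assumption 2.2, $\sup_t\Lambda_t<\infty$.*

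### 3.3 The linear operator and concentration

Put $e_A=\mathbf 1_A/\sqrt{\mathrm P_n(A)}$ and
$$S\phi=\int\phi\,e_A\,d\nu,\qquad(S^*f)(A)=\langle e_A,f\rangle_n .$$
The function $S\phi$ is defined on the whole cube. Restricting it to the sample gives an operator from $L^2(\nu)$ to $L^2(\mathrm P_n)$, whose adjoint is $S^*$. On $L^2(\mathrm P_n)$, the operator $\mathcal L=SS^*$ is an average of orthogonal projections. Thus $0\le\mathcal L\le1$, and $\mathcal L1=1$. All these objects depend only on the covariates.

We also use the notation
$$g_t(\lambda)=\int_0^te^{-s\lambda}ds,\qquad|f|_t=\|(1+t\mathcal L)^{-1/2}f\|_n,\qquad m(A)=|A|\vee n^{-1}.$$
We regard $\varepsilon$ as the vector $(\varepsilon_i)_{i\le n}$, and define on the cube
$$Z_t=SS^*g_t(\mathcal L)\varepsilon .$$

**Lemma 3.6.** *There is an event $\Omega_n$ of probability at least $1-Cn^{-2}$ on which $\mathrm P_n[y^2]\le C$, $|\hat F_0^n-\hat F_0|\preceq n^{-1/2}$ and, for all boxes $A$ and all $t\le n$,*
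$$\big|\sqrt{\mathrm P_n(A)}-\sqrt{\mathrm P(A)}\big|\preceq n^{-1/2},\tag{3.3}$$
$$|(\mathrm P_n-\mathrm P)[h_t\mathbf 1_A]|\preceq\sqrt{\mathrm P[h_t^2\mathbf 1_A]/n}+\Lambda_t/n,\tag{3.4}$$
$$|\langle e_A,e^{-t\mathcal L}\varepsilon\rangle_n|\preceq n^{-1/2},\qquad|\langle e_A,g_t(\mathcal L)\varepsilon\rangle_n|\preceq n^{-1/2}\big(1+\|g_t(\mathcal L)e_A\|_n\big),\tag{3.5}$$
$$\|Z_t\|_\infty\preceq\sqrt{(1+t)/n}.\tag{3.6}$$

The bound (3.3) gives $\mathrm P_n(A)\preceq m(A)\preceq\mathrm P_n(A)\vee n^{-1}$. With Lemma 3.1(i) and Cauchy–Schwarz, it therefore implies
$$\nu(\mathrm P_n(A)=0)\preceq\frac1n,\qquad\int_{\{\mathrm P_n(A)>0\}}\frac{d\nu}{\mathrm P_n(A)}\preceq1,\qquad\|S\phi\|_\infty\preceq\|\phi\|_{L^2(\nu)}.\tag{3.7}$$

The last lemma bounds the part of a leaf indicator that remains unfitted at time $t\ge1$. Set
$$\kappa_t(A)=\min\big\{1,\ |A|^{-1/2}(\omega(A)/t)^{1/4}\big\}\ \ge\ \min\{1,(t|A|)^{-1/4}\}\ \ge\ t^{-1/4}.\tag{3.8}$$

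**Lemma 3.7.** *On $\Omega_n$, the following hold for $1\le t\le n$ and $1\le q<\infty$.*

*(i) Every leaf $A$ satisfies $|e_A|_t\preceq\kappa_t(A)$.*

*(ii) If $|\phi|\le t\,n^{-1/2}\kappa_t(A)$, then $\|S\phi\|_{\mathbb W^q}\preceq\varrho_n(t)$. For $q\ge2$, it suffices that $|\phi|\le t\,n^{-1/2}$.*

## 4 Proofs of the main results

### 4.1 Decomposition of the error and stability of the scores

Let $D_t=\hat F^n_t-\hat F_t$, and set
$$a_t(A)=\frac{\mathrm P[h_t\mathbf 1_A]}{\mathrm P(A)},\qquad\tilde b_t(A)=a_t(A)\sqrt{\mathrm P_n(A)},\qquad H_t=\int_{\{\mathrm P_n(A)=0\}}w_ta_t\mathbf 1_A\,d\nu .$$
The population flow has derivative $S(w_t\tilde b_t)+H_t$. The sample flow has derivative $S(b^n_t+\psi[b^n_t])$, where $b_t^n=S^*(\varepsilon+h_t-D_t)$. Subtracting,
$$\dot D_t=S\big(S^*(\varepsilon-D_t)+\zeta_t+\chi_t\big)-H_t,$$
where
$$\zeta_t=S^*h_t-b_t+w_t(b_t-\tilde b_t),\qquad\chi_t=\psi[b_t^n]-\psi[b_t].$$
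The function $H_t$ vanishes at the sample points. Hence $D_t=D_0+S\Theta_t-\int_0^tH_s\,ds$, where $\Theta_0=0$ and
$$\dot\Theta_t=-S^*S\Theta_t+S^*(\varepsilon-D_0)+\zeta_t+\chi_t .$$
Write $\Gamma_t\phi=\int_0^te^{-(t-s)S^*S}\phi_s\,ds$. Solving this linear equation gives
$$D_t=Z_t+U_t+R_t,\tag{4.1}$$
with
$$U_t=S\Gamma_t\zeta-\int_0^tH_s\,ds,\qquad R_t=S\Gamma_t\chi+D_0\big(1-(1-e^{-t})SS^*1\big).$$
Note that $U_t$ depends only on the covariates. At the sample points, (4.1) reads
$$\varepsilon-D_t=e^{-t\mathcal L}\varepsilon-e^{-t}D_0-\int_0^te^{-(t-s)\mathcal L}S(\zeta_s+\chi_s)\,ds.\tag{4.2}$$

**Lemma 4.1.** *On $\Omega_n$, for $t\le n$ and every box $A$,*
$$|(S^*h_t-b_t)(A)|+|(b_t-\tilde b_t)(A)|\preceq\eta_t(A):=\frac{\Lambda_t}{\sqrt n}\min\Big\{1,\frac1{\sqrt{(1+t)m(A)}}\Big\}.$$
*In particular, $|\zeta_t|\preceq\eta_t(A)$ and $\|\zeta_t\|_{L^2(\nu)}\preceq\Lambda_t/\sqrt{n(1+t)}$.*

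*Proof.* Let $\tau^2=\mathrm P[h_t^2\mathbf 1_A]/\mathrm P(A)$. By Lemma 3.5,
$$|a_t(A)|\le\tau\le\min\big\{\|h_t\|_\infty,\|h_t\|_2/\sqrt{\mathrm P(A)}\big\}\preceq\sqrt n\,\eta_t(A).$$
When $|A|<1/n$, the last step uses $(1+t)m(A)\le2$. Now (3.3) gives $|b_t-\tilde b_t|\preceq\eta_t$.

If $\mathrm P_n(A)=0$, then $S^*h_t$ and $\tilde b_t$ both vanish at $A$. Otherwise, (3.3) and (3.4) give
$$|(S^*h_t-\tilde b_t)(A)|=\frac{|(\mathrm P_n-\mathrm P)[(h_t-a_t(A))\mathbf 1_A]|}{\sqrt{\mathrm P_n(A)}}\preceq\frac\tau{\sqrt n}+\frac{\Lambda_t}{n\sqrt{m(A)}}\preceq\eta_t(A).$$
The bound in $L^2(\nu)$ follows from Lemma 3.1(i). ∎

The next proposition is the step that avoids exponential growth.

**Proposition 4.2.** *On $\Omega_n$, we have $\|b_t^n-b_t\|_\infty\preceq\Lambda_t/\sqrt n$ for all $t\le n$.*

*Proof.* Write
$$(b_t^n-b_t)(A)=(S^*h_t-b_t)(A)+\langle e_A,\varepsilon-D_t\rangle_n$$
and substitute (4.2). By Lemmas 3.6 and 4.1, the terms outside the time integral are $\preceq\Lambda_t/\sqrt n$.

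Since $\lambda e^{-2u\lambda}\le1/u$ and $\|e_A\|_n\le1$, we have
$$\|e^{-u\mathcal L}S\phi\|_n\le\min\big\{u^{-1/2}\|\phi\|_{L^2(\nu)},\ \|\phi\|_{L^1(\nu)}\big\}.$$
By the first bound, the contribution of $\zeta$ is
$$\preceq\frac{\Lambda_t}{\sqrt n}\int_0^t\frac{ds}{\sqrt{s(t-s)}}=\frac{\pi\Lambda_t}{\sqrt n}.$$
For $\chi$, use the second bound and Lemma 3.4 with $k=1$. Altogether,
$$\|b_t^n-b_t\|_\infty\le C(\log n)^C\frac{\Lambda_t}{\sqrt n}+C\int_0^t(\mathcal E_s+\mathcal E^n_s)\,\|b_s^n-b_s\|_\infty\,ds .$$
By (3.1) and (3.2), $\int_0^\infty(\mathcal E_s+\mathcal E_s^n)\,ds\le C$. Since $\Lambda$ is nondecreasing, Grönwall's lemma concludes. ∎

### 4.2 Proofs of Theorem 2.4 and Theorem 2.5(i)

We work on $\Omega_n$, with $1\le t\le n$ and $0\le s\le t$. We start with estimates common to both proofs.

For $u\le t$, we have $g_u(\lambda)\le2t/(1+t\lambda)$ and $\lambda g_u(\lambda)\le1$. Thus
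$$\|g_u(\mathcal L)e_A\|_n\le2t\,|e_A|_t,\qquad\|S^*g_u(\mathcal L)e_A\|_{L^2(\nu)}\le\sqrt{2t}\,|e_A|_t .$$
The operator $e^{-uS^*S}=1-S^*g_u(\mathcal L)S$ is a contraction of $L^2(\nu)$. By Lemma 3.7(i) and (3.7), we obtain
$$|\Gamma_s\phi|\preceq\int_0^t|\phi_u|\,du+\sqrt t\,\kappa_t(A)\int_0^t\|\phi_u\|_{L^2(\nu)}du,\qquad\|S\Gamma_s\phi\|_\infty\preceq\int_0^t\|\phi_u\|_{L^2(\nu)}du.\tag{4.3}$$

For the noise term, (3.5) and (3.6) give
$$|S^*g_s(\mathcal L)\varepsilon|\preceq t\,n^{-1/2}\kappa_t(A),\qquad\|Z_s\|_\infty\preceq\sqrt{t/n}.\tag{4.4}$$

By Lemma 4.1 and (3.8),
$$\int_0^t|\zeta_u|\,du\preceq\frac{\Lambda_tt}{\sqrt n}\min\{1,(t\,m(A))^{-1/2}\}\le\frac{\Lambda_tt}{\sqrt n}\kappa_t(A),\qquad\int_0^t\|\zeta_u\|_{L^2(\nu)}du\preceq\Lambda_t\sqrt{t/n}.$$
Hence (4.3) gives
$$|\Gamma_s\zeta|\preceq\Lambda_t\,t\,n^{-1/2}\kappa_t(A),\qquad\|S\Gamma_s\zeta\|_\infty\preceq\Lambda_t\sqrt{t/n}.\tag{4.5}$$

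Lemmas 3.1(iii) and 3.5, with (3.7), show that $\int_0^t\|H_u\|_{\mathbb W^q}du\preceq\Lambda_t\,t\,n^{-1/q}$. This is at most $\Lambda_t\varrho_n(t)$ because $t\le n$. The case $q=1$ also handles $\mathbb B$. Applying Lemma 3.7(ii) to (4.4) and (4.5), we find that, for every $\mathbb V$,
$$\|Z_s\|_{\mathbb V}+\|U_s\|_{\mathbb V}\preceq\Lambda_t\varrho_n(t).\tag{4.6}$$

Finally, $1=\int\mathbf 1_A\,d\nu$ and $SS^*1=\int_{\{\mathrm P_n(A)>0\}}\mathbf 1_A\,d\nu$. The term of $R_s$ that contains $D_0$ therefore has $\mathbb W^\infty$ norm $\preceq n^{-1/2}\le t^{-1/2}\varrho_n(t)$. It remains to bound $S\Gamma_s\chi$.

*Proof of Theorem 2.4.* For $u\le t$, Lemma 3.4 and Proposition 4.2 give
$$\|\chi_u\|_{L^\infty(\nu)}\preceq\Lambda_tn^{-1/2},\qquad\|\chi_u\|_{L^2(\nu)}\preceq\Lambda_tn^{-1/2}(\mathcal E_u+\mathcal E_u^n)^{1/2}.$$
By Cauchy–Schwarz, $\int_0^t(\mathcal E_u+\mathcal E^n_u)^{1/2}du\le C\sqrt t$. So (4.3) yields $|\Gamma_s\chi|\preceq\Lambda_t\,t/\sqrt n$ and $\|S\Gamma_s\chi\|_\infty\preceq\Lambda_t\sqrt{t/n}$.

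With Lemma 3.7(ii) and (4.6), we get $\mathrm{err}_n^{\mathbb V}(t)\preceq\Lambda_t\varrho_n(t)$ for $\mathbb V=\mathbb B$ and for $\mathbb V=\mathbb W^q$, $q\ge2$. Now use $\Lambda_t\le C\sqrt t$. ∎

*Proof of Theorem 2.5(i).* Here $\Lambda_t\le C$. By (3.1) and Proposition 4.2, both $\|b_u\|_\infty$ and $\|b^n_u\|_\infty$ are $\preceq(1+u)^{-1/2}$ for $u\le n$. Lemma 3.4 then gives $\|\chi_u\|_{L^\infty(\nu)}\preceq n^{-1/2}(1+u)^{-1}$.

By (4.3) and (3.8), $|\Gamma_s\chi|\preceq\sqrt{t/n}\,\kappa_t(A)$ and $\|S\Gamma_s\chi\|_\infty\preceq n^{-1/2}$. Using Lemma 3.7(ii), we conclude that
$$\|R_s\|_{\mathbb V}\preceq t^{-1/2}\varrho_n(t).\tag{4.7}$$
Together with (4.6), this proves the claim. ∎

### 4.3 Proofs of Theorem 2.5(ii) and Corollary 2.6

By (4.7), the nonlinear remainder is of lower order. Given the covariates, $Z_t+U_t$ is affine in the noise, so the following lemma applies to it.

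**Lemma 4.3.** *Let the vectors $\gamma_1,\dots,\gamma_N$ and the numbers $\alpha_1,\dots,\alpha_N$ depend only on the covariates. Under Assumption 2.3, conditionally on the covariates,*
$$\sum_k|\alpha_k+\langle\gamma_k,\varepsilon\rangle_n|\ge\frac c{\sqrt n}\sum_k\|\gamma_k\|_n$$
*with probability at least $c$, where $c$ depends only on $\sigma$ and $\sigma_0$.*

*Proof.* Let $V_k$ be the $k$-th summand, and let $s_k^2=\alpha_k^2+\|\gamma_k\|_n^2/n$. Conditionally on the covariates, $\mathbb EV_k^2\ge cs_k^2$ and $\mathbb EV_k^4\le Cs_k^4$. Hölder's inequality gives $\mathbb EV_k\ge cs_k$. Minkowski's inequality gives $\mathbb E(\sum V_k)^2\le C(\sum s_k)^2$. Apply the Paley–Zygmund inequality to $\sum V_k$. ∎

*Proof of Theorem 2.5(ii).* We first show that, for large $n$, each of the following bounds holds with probability at least $c$:
$$\|Z_t+U_t\|_\infty\ge c\sqrt{t/n}\qquad(C\le t\le n),\tag{4.8}$$
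$$\|Z_t+U_t\|_{\mathbb W^q}\ge c\min\{1,(\log n)^{-C_1}\varrho_n(t)\}\qquad(C\le t\le n^{3/4}).\tag{4.9}$$

**Step 1: test functions.** Fix a nonzero $C^1$ function $B$ supported in $[0,1]$, with $\int B=0$. Let $M$ be a large constant, let $M\le t\le n$, and let $1\le N\le\sqrt{t/M}$ be an integer. Put $\delta=MN/t$, so that $N\delta\le1$ and $n\delta\ge M$. For $1\le k\le N$, define
$$B_k(x)=B(x_1/\delta-k+1),\qquad u_k=B_k/f_X,\qquad\Phi(F)=\sum_k|\langle u_k,F\rangle_n| .$$
We have $\langle u_k,Z_t\rangle_n=\langle\gamma_k,\varepsilon\rangle_n$ with $\gamma_k=(1-e^{-t\mathcal L})u_k$. Pairing $\gamma_k$ with $B_k$, and using $e^{-t\lambda}\le(1+t\lambda)^{-1/2}$, gives
$$\|\gamma_k\|_n\ge c\|B_k\|_n-C|B_k|_t .$$

Now $\|B_k\|_2^2\ge c\delta$, and $\|B_k\|_n^2$ has variance at most $C\delta/n$. Hence
$$\mathbb E\big|\|B_k\|_n-\|B_k\|_2\big|\le Cn^{-1/2}\le C\sqrt{\delta/M}.$$
Also $B_k(x)=-\int_0^{N\delta}\delta^{-1}B'(z/\delta-k+1)\mathbf 1_{\{x_1<z\}}dz$. Lemma 3.3, in the form (A.1) below, gives $\mathbb E|B_k|_t^2\le CN/t=C\delta/M$.

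The constants so far do not depend on $M$. By Markov's inequality, we can fix $M$ so that $\sum_k\|\gamma_k\|_n\ge cN\sqrt\delta$ with probability at least $3/4$. For such covariates, Lemma 4.3 shows that, with conditional probability at least $c$,
$$\Phi(Z_t+U_t)\ge cN\sqrt{\delta/n}.\tag{4.10}$$

**Step 2: the supremum norm.** Take $N=1$. By Markov's inequality, $\mathrm P_n|u_1|\le C\delta$ with probability at least $3/4$. In that case $\Phi(F)\le C\delta\|F\|_\infty$ for all $F$, and (4.10) gives (4.8).

**Step 3: the case $q\le2$.** By the definition of $f_F$,
$$\langle u_k,F\rangle_n=\int\mathrm P_n[u_k\mathbf 1_{[z,1]}]\,f_F(z)\,\pi_0(dz).$$
The quantity $\mathrm P[u_k\mathbf 1_{[z,1]}]$ is the Lebesgue integral of $B_k$ over $[z,1]$. It is bounded by $C\delta$, and it vanishes unless $(k-1)\delta<z_1<k\delta$.

The functions $u_k\mathbf 1_{[z,1]}$ form a VC-subgraph class with envelope $|u_k|$ and index bounded in terms of $p$. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
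$$\mathbb E\sup_z|(\mathrm P_n-\mathrm P)[u_k\mathbf 1_{[z,1]}]|\le C\|u_k\|_2/\sqrt n\le C\sqrt{\delta/n}.$$
Apply Markov's inequality to the sum over $k$, then Hölder's inequality and Lemma 3.1(ii). With probability at least $3/4$, the covariates satisfy
$$\Phi(F)\le C\Big((\log n)^d\,\delta\,(N\delta)^{1-1/q}+N\sqrt{\delta/n}\Big)\|F\|_{\mathbb W^q}\quad\text{for all }F .$$
By (4.10), with probability at least $c$,
$$\|Z_t+U_t\|_{\mathbb W^q}\ge c\min\big\{1,\ (\log n)^{-d}(N\delta)^{1/q}\delta^{-3/2}n^{-1/2}\big\}.$$
The choice $N=\lfloor\sqrt{t/M}\rfloor$ gives (4.9) for $q\le4/3$. The choice $N=1$ gives it for $4/3\le q\le2$.

**Step 4: the case $q>2$.** Condition on covariates that satisfy (3.3). Let $x$ be the sample point with the smallest first coordinate. The slab to its left is empty, so $x_1\preceq1/n$. Let $x'$ be obtained by adding $1/n$ to $x_1$.

Set $\phi=e_A(x)-e_A(x')$ and $f=S\phi$. Then
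$$Z_t(x)-Z_t(x')=\langle g_t(\mathcal L)f,\varepsilon\rangle_n,\qquad f(x)=\int\frac{\mathbf 1_{\{x\in A,\ x'\notin A\}}}{\mathrm P_n(A)}\,d\nu .$$
With $Q_0$-probability $1/(pn)$, the root is cut in the first coordinate between $x_1$ and $x_1'$. The leaf of $x$ then excludes $x'$ and has empirical mass $\preceq1/n$. Therefore $f(x)\succeq1$, and so $\|f\|_n\succeq n^{-1/2}$.

On the other hand, Lemma 3.1(ii) gives $\mathrm P_n|f|\le\int|\mathbf 1_A(x)-\mathbf 1_A(x')|\,d\nu\preceq1/n$. By (3.7), it follows that $\|S^*f\|_{L^2(\nu)}\preceq1/n$. Since $0\le t-g_t(\lambda)\le t^{3/2}\sqrt\lambda$, we get, for $t\le n^{3/4}$ and large $n$,
$$\|g_t(\mathcal L)f\|_n\ge t\|f\|_n-t^{3/2}\|S^*f\|_{L^2(\nu)}\succeq t/\sqrt n .$$
By Lemma 4.3, with conditional probability at least $c$, the values of $Z_t+U_t$ at $x$ and $x'$ differ by $\succeq t/n$. Lemma 3.1(ii) then gives $\|Z_t+U_t\|_{\mathbb W^q}\succeq t\,n^{-1/q}$, which proves (4.9).

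**Step 5: the remainder.** On $\Omega_n$, (4.7) gives $\|R_t\|_{\mathbb V}\le C(\log n)^{C_2}t^{-1/2}\varrho_n(t)$. Let $t\ge(\log n)^{2C_1+2C_2+1}$, with $n$ large. For $\mathbb V=\mathbb B$, the remainder is at most half of the bound (4.8), and the claim follows.

For $\mathbb V=\mathbb W^q$, recall that $\mathrm{err}_n^{\mathbb V}$ is nondecreasing. If $\varrho_n(t)>(\log n)^{C_1}$, we may thus decrease $t$ until equality holds, and the new time is still at least $n^\theta$. So we may assume that $\varrho_n(t)\le(\log n)^{C_1}$. This forces $t\le n^{3/4}$, since $\theta\le2/3$. The remainder is then at most half of the bound (4.9). ∎

*Proof of Corollary 2.6.* In each case $\varrho_n(t)=(t/n^\theta)^\alpha$ for some $\alpha\in[1/2,1]$, and $\mathrm{err}^{\mathbb V}_n$ is nondecreasing. Part (i) follows from Theorem 2.5(i) and the Borel–Cantelli lemma. For part (ii), apply Theorem 2.5(ii) at $t=n$ for $\mathbb B$, and at $t=n^\theta(\log n)^C$ for $\mathbb W^q$. ∎

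## Appendix A. Proofs related to Section 3

### A.1 Proofs of Lemmas 3.1, 3.2 and 3.3

*Proof of Lemma 3.1.* The volume of a node of depth $k$ is a product of $k$ independent uniform variables. Such a product is at most $\delta$ with probability $\delta\sum_{i<k}\log^i(1/\delta)/i!$. This gives the first bound in (i). Summing over dyadic ranges of $|A|$ gives the second.

Every side of $A_v$ has length at least $|A_v|$. So the cut at a node $v$ of depth $k<d$ falls in $I$ with probability at most $\mathbb E\min\{1,\delta/|A_v|\}$. This is the probability that a product of $k+1$ uniforms is at most $\delta$. A point of $\mathrm{cor}(A)$ with $z_j\in I$ requires such a cut, which gives the bound on $\pi_0$. Hölder's inequality on $[0,x]\triangle[0,x']$ completes (ii).

Part (iii) is Lemma 3.2 of Dombry and Duchamps (2024b). ∎

*Proof of Lemma 3.2.* We first prove the following inequality between measures:
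$$\int_{\{|A|\ge1/n\}}\frac{\omega(A)}{|A|}\sum_{z\in\mathrm{cor}(A)}\delta_z\,d\nu\preceq\pi_0 .\tag{$*$}$$

Consider intervals $I=[l,r]$ of length at least $1/n$, with $\omega(I)=\min(r,1-l)$. Define a measure $\mathsf M$ on them as the sum of:

- a unit mass at $[0,1]$;
- $dr$ on the intervals $[0,r]$, and $dl$ on the intervals $[l,1]$;
- $dl\,dr/\omega(I)$ on the intervals with $0<l<r<1$.

Push $\mathsf M$ forward by cutting uniformly and keeping the left piece, discarding pieces shorter than $1/n$. The interval $[0,r]$ receives density $1+\int_r^1dr'/r'\le1+\log n$. An interior interval $[l,r]$ receives density
$$\frac1{1-l}+\int_r^1\frac{dr'}{(r'-l)\,\omega([l,r'])}\le\frac{1+\log n}{\omega([l,r])}.$$
The image is thus at most $(1+\log n)\mathsf M$. By symmetry, the same holds if we keep the right piece. So the law of an interval after $k$ cuts, restricted to lengths at least $1/n$, is at most $(1+\log n)^k\mathsf M$. Direct integration gives
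$$\int\frac{\omega(I)}{|I|}\sum_{z\in\{l,r\}\setminus\{1\}}\delta_z\,d\mathsf M\le2\delta_0+2(1+\log n)\,\mathrm{Leb}.$$

Now fix a leaf label and condition on the coordinates cut along its branch. The sides of the leaf are then independent. At most $d$ of them are cut, and each uncut side contributes $\delta_0$. If $|A|\ge1/n$, every side has length at least $1/n$. Taking products, the left side of $(*)$ is $\preceq\sum_{|J|\le d}\mathrm{Leb}_J$, where $\mathrm{Leb}_J$ is Lebesgue measure on $\{z:z_j=0\text{ for }j\notin J\}$.

With probability $p^{-|J|}$, the branch $1,\dots,1$ first cuts the coordinates of $J$ in increasing order. The lower vertex of the resulting node has law $\mathrm{Leb}_J$, and it is a vertex of a leaf. Thus $\mathrm{Leb}_J\le C\pi_0$, which proves $(*)$.

Let $T=\int\phi\,\mathbf 1_A\,d\nu$ and $1/q+1/q'=1$. Since $\mathbf 1_A=\sum_{z\in\mathrm{cor}(A)}\pm\mathbf 1_{[z,1]}$, every $f\in L^{q'}(\pi_0)$ satisfies
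$$\Big|\int f f_T\,d\pi_0\Big|\le\int_{\{|A|\ge1/n\}}\sum_{z\in\mathrm{cor}(A)}\omega(A)^{1/q'}|f(z)|\,\frac{d\nu}{|A|}\preceq\Big(\int\frac{d\nu}{m(A)}\Big)^{1/q}\|f\|_{L^{q'}(\pi_0)},$$
by Hölder's inequality and $(*)$. Lemma 3.1(i) and duality conclude. ∎

*Proof of Lemma 3.3.* Follow the branch prescribed by the orientations of $O(z)$. With probability $p^{-|J|}$, it first cuts the coordinates of $J$ in increasing order. It then reaches $O(z)$ with $z$ uniform. By (2.2), $b(O(z))^2$ is at most the sum of $b^2$ over the leaves. So $\int b(O(z))^2dz\le p^d\|b\|^2_{L^2(\nu)}$. Apply Cauchy–Schwarz to
$$\mu[Ff]=\int\alpha(z)\sqrt{\mu(O(z))}\;b(O(z))\,dz .\qquad∎$$

### A.2 Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* Each factor in (2.3) lies in $[e^{-2\beta M^2},K]$, which gives the bounds on $w[b]$. Define
$$G[b](\xi^1)=\int\sum_{v,k}\Delta_v^k\;Q_0(d\xi^2)\cdots Q_0(d\xi^K).$$
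Then $G[b]\le CM^2$, and $b(A)^2\le G[b]$ for each leaf $A$ of $\xi^1$. Under $Q_0^{\otimes K}$, the proposal $(j_v^k,u_v^k)$ is independent of $A_v$. So $\Delta_v^k$ has the same law as $\Delta_v^1$, whose mean is at most $\mathcal E[b]$ by (2.2). Hence $\int G[b]\,dQ_0\le C\mathcal E[b]$.

The product in (2.3) is a Lipschitz function of the scores, equal to $1$ when they all vanish. The scores are sums of squares of values of $b$. By Cauchy–Schwarz,
$$|w[b]-1|\le CG[b],\qquad|w[b]-w[b']|\le C(G[b]+G[b'])^{1/2}\|b-b'\|_\infty .$$
Therefore
$$|\psi[b]-\psi[b']|\le|w[b]-1|\,|b-b'|+|w[b]-w[b']|\,|b'|\le C(G[b]+G[b'])\|b-b'\|_\infty .$$
Take the $L^k(\nu)$ norm and use the two bounds on $G$. ∎

*Proof of Lemma 3.5.* Split the integral defining $\mathcal T_{\mathrm P}(\hat F_s)$ according to whether $|A|\le n^{-2}$. Lemma 3.1(i) and Cauchy–Schwarz give
$$\|\dot h_s\|_\infty\le\frac Cn\|h_s\|_\infty+C(\log n)^{d/2}\sqrt{\mathcal E_s}.$$
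Consider an interval $[2^k-1,2^{k+1}-1]$ that meets $[0,t]$. By (3.1), the integral of $\sqrt{\mathcal E_s}$ over it is at most $C2^{k/2}\|h_{2^k-1}\|_2\le C\Lambda_t$. There are at most $C\log n$ such intervals. Since $t\le n$, Grönwall's lemma gives $\|h_t\|_\infty\preceq\Lambda_t$.

Now suppose that Assumption 2.2 holds. Write $b^f$ for the box statistic of $(\mathrm P,f)$. Lemma 3.3, applied to each term of $h_0$, gives $|\mathrm P[h_0f]|\le C\|b^f\|_{L^2(\nu)}$. By the Riesz representation theorem, there is $\phi_0\in L^2(\nu)$ with $\mathrm P[h_0f]=\int\phi_0b^f\,d\nu$ for all $f$.

Set $\phi_t=\phi_0-\int_0^tw_sb_s\,ds$. The flow equation gives $\mathrm P[h_tf]=\int\phi_tb^f\,d\nu$, and in particular $\int\phi_tb_t\,d\nu=\|h_t\|_2^2$. Lemma 3.4 with $b'=0$, together with (3.1), gives $\|\psi[b_t]\|_{L^2(\nu)}\le C\|h_t\|_2\sqrt{\mathcal E_t}$. Thus
$$\frac d{dt}\|\phi_t\|^2_{L^2(\nu)}=-2\|h_t\|_2^2-2\int\phi_t\psi[b_t]\,d\nu\le-\|h_t\|_2^2+C\mathcal E_t\|\phi_t\|_{L^2(\nu)}^2 .$$
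As $\mathcal E_t$ is integrable, $\phi_t$ is bounded in $L^2(\nu)$ and $\int_0^\infty\|h_t\|_2^2\,dt<\infty$. Since $\|h_t\|_2$ is nonincreasing, $t\|h_t\|_2^2$ is bounded. ∎

### A.3 Proofs of Lemmas 3.6 and 3.7

*Proof of Lemma 3.6.* The variables $Y$ and $\varepsilon$ are sub-Gaussian. So, outside an event of probability $Cn^{-2}$, we have $\mathrm P_n[y^2]+\|\varepsilon\|_n^2\le C$ and $|\hat F_0^n-\hat F_0|\preceq n^{-1/2}$.

Consider boxes with vertices in $n^{-1}\mathbb Z^p$, and times in $n^{-1}\mathbb Z\cap[0,n]$. There are polynomially many. Bernstein's inequality, Lemma 3.5 and a union bound give (3.4) for them, as well as
$$|(\mathrm P_n-\mathrm P)(A)|\preceq\sqrt{\mathrm P(A)/n}+1/n .$$
Any box contains a grid box, possibly empty, such that the difference is covered by $2p$ grid slabs of width $1/n$. These slabs have mass $\preceq1/n$ under both $\mathrm P$ and $\mathrm P_n$. Also $\|\dot h_s\|_\infty\le C\|h_s\|_\infty\preceq\Lambda_t$ for $s\le t$. Both inequalities therefore extend to all boxes and all $t\le n$. The displayed one implies (3.3), and hence (3.7).

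Given the covariates, any vector $\gamma$ satisfies
$$\mathbb P\big(|\langle\gamma,\varepsilon\rangle_n|>u\|\gamma\|_n/\sqrt n\big)\le2e^{-u^2/(2\sigma^2)}.$$
On the sample, the $e_A$ form at most $(n+1)^{2p}$ distinct vectors. Both inner products in (3.5) are $\|\varepsilon\|_n$-Lipschitz in $t$. A union bound over these vectors and the time grid proves (3.5).

Finally, $Z_t(x)=\langle g_t(\mathcal L)S\phi,\varepsilon\rangle_n$ with $\phi=e_A(x)$. By (3.7) and $\lambda g_t(\lambda)^2\le t$, we have $\|g_t(\mathcal L)S\phi\|_n\preceq\sqrt t$. A union bound gives (3.6) on a grid of mesh $n^{-4}$ in $(t,x)$. Lemma 3.1(iii) gives $\|\dot Z_t\|_{\mathbb W^\infty}\le C\sqrt n\,\|\varepsilon\|_n$, and so $\|Z_t\|_{\mathbb W^\infty}\le Cn^{3/2}$. By Lemma 3.1(ii), moving to the nearest grid point changes $Z_t(x)$ by at most $Cn^{-1/2}$. ∎

*Proof of Lemma 3.7.* We have the dual formula
$$|F|_t^2=\sup_{f\ne0}\frac{\langle F,f\rangle_n^2}{\|f\|_n^2+t\|S^*f\|^2_{L^2(\nu)}}.$$
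For any sample and any $F=\int\alpha(z)\mathbf 1_{O(z)}dz$, Lemma 3.3 therefore gives
$$|F|_t^2\le\frac{p^d}t\int\alpha(z)^2\,\mathrm P_n(O(z))\,dz.\tag{A.1}$$

(i) If $|A|<1/n$, then $\kappa_t(A)=1$ and there is nothing to prove. Otherwise, let $J$ be the set of coordinates in which $A$ is cut. After reflecting coordinates, we may assume that $r_j\le1-l_j$ for $j\in J$. Then $\mathbf 1_A$ is a signed sum of at most $2^d$ indicators of orthants $O(z)=\{x:x_j<z_j,\ j\in J\}$, each of volume $V\le\omega(A)$. Whether these inequalities are strict plays no role below. Since $1/n\le\sqrt{\omega(A)/t}$, it suffices to show that
$$|\mathbf 1_{O(z)}|_t^2\preceq\sqrt{V/t}+1/n .\tag{A.2}$$
For $V\le1/n$, this follows from (3.3). For $V>1/n$, we use a tensor decomposition of the kind familiar from hyperbolic cross approximation.

Let $N=\lceil\log_2n\rceil$. For $0\le k<N$, let $s_{j,k}(x_j)$ be the average of $\mathbf 1_{\{x_j<u\}}$ over $u\in[(1-2^{-k})z_j,z_j]$. Put $s_{j,-1}=0$ and $s_{j,N}=\mathbf 1_{\{x_j<z_j\}}$. Then
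$$\mathbf 1_{O(z)}=\sum_{\mathbf k\in\{0,\dots,N\}^J}F_{\mathbf k},\qquad F_{\mathbf k}=\prod_{j\in J}(s_{j,k_j}-s_{j,k_j-1}).$$
Write $|\mathbf k|=\sum_jk_j$. The function $F_{\mathbf k}$ is bounded by $1$ and supported in a box of volume at most $2^dV2^{-|\mathbf k|}$. Hence
$$|F_{\mathbf k}|_t^2\le\|F_{\mathbf k}\|_n^2\preceq V2^{-|\mathbf k|}+1/n .$$
If some $k_j$ equals $N$, this is $\preceq1/n$. Otherwise, (A.1) applies with $\alpha$ supported in $[0,z]$ and $\int\alpha^2\le C2^{|\mathbf k|}/V$. As $\mathrm P_n(O(z))\preceq V$, it gives $|F_{\mathbf k}|_t^2\preceq2^{|\mathbf k|}/t$.

Now $\min\{V2^{-|\mathbf k|},2^{|\mathbf k|}/t\}\le\sqrt{V/t}$, and there are at most $(N+1)^d$ terms. This proves (A.2).

(ii) The coefficient of $\mathbf 1_A$ in $S\phi$ is $\preceq|\phi|/\sqrt{m(A)}$. For $q\ge2$, use Lemma 3.1(iii) and
$$\int m^{-q/2}d\nu\le n^{q/2-1}\int m^{-1}d\nu\preceq n^{q/2-1}.$$

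Let $4/3\le q\le2$. By Lemma 3.1, the leaves with $|A|<1/n$ contribute $\preceq t\,n^{-1/q}\le\varrho_n(t)$. For the other leaves, we bound a minimum by a weighted geometric mean:
$$\frac{\kappa_t(A)}{\sqrt{|A|}}\le\frac{\min\{\omega(A)^{1/2},(\omega(A)/t)^{1/4}\}}{|A|}\le t^{1/2-1/q}\,\frac{\omega(A)^{1-1/q}}{|A|}.$$
By Lemma 3.2, they contribute $\preceq t^{3/2-1/q}n^{-1/2}=\varrho_n(t)$. The case $q<4/3$ follows from $\|\cdot\|_{\mathbb W^q}\le\|\cdot\|_{\mathbb W^{4/3}}$. ∎
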